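\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\la{\lambda}
\def\vep{\varepsilon}
\def\vph{\varphi}

\title{A short proof of the Coron--Glass--Wang theorem on boundary controllability with a vanishing characteristic speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coron, Glass and Wang proved that a 1-D quasilinear strictly hyperbolic system is locally exactly boundary controllable, in $C^1$ and in large time, near a constant state where one characteristic speed vanishes, provided that this speed can be made nonzero by short paths along the other eigenvector fields. We give a short proof of their theorem, with the same hypotheses and conclusion. The slope of the solution is treated as the control of an ordinary differential equation, which is then followed by Euler's method. The only result on partial differential equations that we quote is local existence and uniqueness for the Cauchy problem on the line.
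\end{abstract}

{\bf Keywords:}\quad Quasilinear hyperbolic system, exact boundary controllability, vanishing characteristic speed, Euler's method

{\bf 2020 Mathematics Subject Classification:}\quad 35L50, 93B05, 93C20

\section{Introduction and main results}

Near a constant state where no characteristic speed is zero, a 1-D quasilinear hyperbolic system can be controlled exactly from the boundary \cite{Cirina,LiRao}. When a speed vanishes, the corresponding waves of the linearized system stand still and the boundary does not act on them. Positive results in this situation have been obtained with internal controls \cite{LiYu}, between steady states of the Saint-Venant equations \cite{Gugat}, and for entropy solutions of isentropic gas dynamics \cite{Glass}. A negative result is given in \cite{HuWang}, and the recent preprint \cite{ZLH} studies the control of $BV$ entropy solutions to constants, with zero speeds allowed. For classical solutions of general systems, the basic result is due to Coron, Glass and Wang \cite{CGW}. The purpose of this paper is to give it a simpler proof.

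We study the system
\begin{equation}\label{sys}
u_t+A(u)u_x=0,\qquad (t,x)\in[0,T]\times[0,L],
\end{equation}
where $\Omega\subset\R^n$ is open and $A\in C^2(\Omega;\R^{n\times n})$. We fix $u^*\in\Omega$ and suppose that the eigenvalues of $A(u^*)$ are real and simple, and that one of them is zero:
\begin{equation}\label{eig}
\la_1(u^*)<\cdots<\la_n(u^*),\qquad \la_m(u^*)=0.
\end{equation}
After shrinking $\Omega$, the eigenvalues $\la_i(u)$ are real and simple throughout $\Omega$, and $\la_j(u)\neq0$ for $j\neq m$. Let $r_i(u)$ and $l_i(u)$ be right and left eigenvectors, of class $C^2$, with $l_ir_j=\delta_{ij}$. The hypothesis of \cite{CGW} is the following.
\begin{itemize}
\item[{\bf (H)}] For every $\vep>0$ there is $\alpha=(\alpha_j)_{j\neq m}\in L^\infty(0,1;\R^{n-1})$, with $\|\alpha\|_{L^\infty}\le\vep$, for which the solution of
\begin{equation}\label{ode}
z'(s)=\sum_{j\neq m}\alpha_j(s)\,r_j(z(s)),\qquad z(0)=u^*,
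\end{equation}
satisfies $\la_m(z(1))\neq0$.
\end{itemize}
We write $\|f\|_{C^1}=\sup_{[0,L]}|f|+\sup_{[0,L]}|f'|$.

\begin{thm}[Coron, Glass and Wang \cite{CGW}]\label{main}
Assume \eqref{eig} and \emph{(H)}. For every $\delta>0$ there exist $T>0$ and $\nu>0$ with the following property. If $\vph,\psi\in C^1([0,L];\R^n)$ satisfy $\|\vph-u^*\|_{C^1}\le\nu$ and $\|\psi-u^*\|_{C^1}\le\nu$, then \eqref{sys} has a solution $u\in C^1([0,T]\times[0,L];\R^n)$ such that
\[
u(0,\cdot)=\vph,\qquad u(T,\cdot)=\psi,\qquad
\|u(t,\cdot)-u^*\|_{C^1}\le\delta\quad\text{for all }t\in[0,T].
\]
\end{thm}

\begin{rem}
As in \cite{CGW}, no boundary condition is imposed: the controls are read off from the traces of $u$ at $x=0$ and $x=L$. The theorem gives no bound on $T$, and the time produced by our proof is very large.
\end{rem}

The proof in \cite{CGW}, which is the only one known to us, relies on the return method \cite{Coron92}. It approximates $\alpha$ weakly by piecewise constant controls with one active component, realizes each piece by a $C^2$ simple wave, and assembles these waves into a reference trajectory. It then proves $C^1$ stability around that trajectory, and concludes by the theorem of Li and Rao \cite{LiRao} at a state where no speed vanishes.

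We also pass through such a state, but we reach it without simple waves, weak approximation, a reference solution or a stability estimate. The idea is that the trace $u(t,0)$ obeys $\frac{d}{dt}u=-A(u)u_x$, and that \eqref{ode} can be written in the same form,
\begin{equation}\label{slope}
z'=-A(z)\,q,\qquad q:=-\sum_{j\neq m}\frac{\alpha_j}{\la_j(z)}\,r_j(z).
\end{equation}
So the control $q$ is a slope. Take a state close to a constant $a$, with derivative at most $\mu$. Extend it outside $[0,L]$ with slope about $\mu q$, and let it evolve for a time $h/\mu$. We show that it moves to $a-hA(a)q+O(h^2)$, which is one step of Euler's method for \eqref{slope}. The derivative may be multiplied by a fixed constant at each step. This does no harm, because the number $1/h$ of steps does not depend on $\mu$.

Several ingredients are borrowed. The plan of visiting a state with nonzero speeds, the use of Cauchy problems on the line and the space-time reflection are in \cite{CGW}. Slow motion near a family of equilibria is the principle of the quasi-static deformations of \cite{Coron02,CoronTrelat}. The error analysis of Euler's method is the textbook one. Proposition \ref{LR} is a case of the theorem of Li and Rao, which we reprove by their method of exchanging $t$ and $x$ (see also \cite{Cirina}). What we add is the use of \eqref{slope} in Propositions \ref{step} and \ref{euler}.

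From now on we take $u^*=0$, after a translation. In Section 2 we bring all small data close to one state $b$ at which $A$ is invertible. In Section 3 we reach $b$ exactly and deduce Theorem \ref{main}. Section 4, which the proof does not use, recalls some models.

\section{Construction of a trajectory towards a state with nonzero speeds}

We first state the classical result on which the proof rests; see \cite[Section 4.2]{Hormander}, and also \cite{Douglis,HW}.

\begin{prop}[Cauchy problem]\label{cauchy}
Let $B\subset\R^n$ be a closed ball with centre $b$. Let $M$ be a matrix function of class $C^2$ near $B$ that has, at each point of $B$, $n$ distinct real eigenvalues of modulus at most $\Lambda$.
\begin{itemize}
\item[\rm(i)] There exist $\kappa\in(0,1]$, smaller than the radius of $B$, and $K\ge1$ such that the following holds. If $\mu>0$ and $u_0\in C^1(\R;\R^n)$ satisfies $|u_0-b|\le\kappa$ and $|u_0'|\le\mu$ on $\R$, then the problem
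\[
u_t+M(u)u_x=0,\qquad u(0,\cdot)=u_0,
\]
has a $C^1$ solution on $\{|t|\le\kappa/\mu\}\times\R$, with values in $B$ and with $|u_t|+|u_x|\le K\mu$.
\item[\rm(ii)] Two $C^1$ solutions with values in $B$, defined on a triangle $\{0\le t\le t_0,\ |x-x_0|\le\Lambda(t_0-t)\}$ and equal on its base $t=0$, are equal on the triangle.
\end{itemize}
\end{prop}

For $\mu=\kappa$, assertion (i) is the usual existence theorem on a unit time interval for data that are small in $C^1$. The general case follows because the equation is invariant under $(t,x)\mapsto(ct,cx)$, $c\neq0$.

Fix $\delta>0$ and a closed ball $B\subset\Omega$ with centre $0$ and radius at most $\delta/2$. Let $\Lambda,\kappa,K$ be the constants of Proposition \ref{cauchy} for $M=A$ on this ball. In this section, the constants $C$, $C_1$ and those implied by $O(\cdot)$ depend only on $A$, $B$ and $L$.

\begin{defn}
A $C^1$ solution $u$ of \eqref{sys} is \emph{admissible} if it takes its values in $B$ and $|u_x|\le\delta/2$. It \emph{steers $f$ to $g$ in time $T$} if $u(0,\cdot)=f$ and $u(T,\cdot)=g$.
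\end{defn}

An admissible solution satisfies $\|u(t,\cdot)\|_{C^1}\le\delta$ for all $t$. If one solution starts at the state where another ends, their concatenation is again a $C^1$ solution. Indeed $u$ and $u_x$ are continuous across the junction, hence so is $u_t=-A(u)u_x$.

We extend $f\in C^1([0,L];\R^n)$ to a function $Ef\in C^1(\R;\R^n)$, equal to $f(0)+f'(0)\sin x$ for $x<0$ and to $f(L)+f'(L)\sin(x-L)$ for $x>L$. Then
\begin{equation}\label{ext}
\sup_\R|Ef|\le\|f\|_{C^1},\qquad \sup_\R|(Ef)'|=\sup_{[0,L]}|f'|.
\end{equation}

The next proposition realizes one Euler step for \eqref{slope}.

\begin{prop}\label{step}
There exist $h_0\in(0,\kappa/3]$ and $C>0$ such that the following holds. Let $0<h\le h_0$ and $0<\mu\le h^2$, and set $\tau=h/\mu$. Let $a,q\in\R^n$ and $f\in C^1([0,L];\R^n)$ satisfy
\[
|a|\le\kappa/3,\qquad |q|\le\kappa/3,\qquad f(0)=a,\qquad |f'|\le\mu.
\]
Then \eqref{sys} has a $C^1$ solution on $[0,\tau]\times[0,L]$, with values in $B$, such that $u(0,\cdot)=f$ and
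\begin{equation}\label{stepest}
|u_x|\le3K\mu,\qquad \big|u(\tau,0)-a+hA(a)q\big|\le Ch^2.
\end{equation}
\end{prop}

\begin{proof}
On $[0,L]$, the function $g(x)=f(x)-a-\sin(\mu x)\,q$ satisfies $g(0)=0$ and $|g'|\le2\mu$. By \eqref{ext}, $|Eg|\le2(L+1)\mu$ and $|(Eg)'|\le2\mu$. Put
\[
u_0(x)=a+\sin(\mu x)\,q+Eg(x),\qquad x\in\R.
\]
Then $u_0=f$ on $[0,L]$ and $|u_0'|\le3\mu$. Choosing $h_0\le\kappa/3$ with $2(L+1)h_0^2\le\kappa/3$, we also have $|u_0|\le\kappa$ and $\tau\le\kappa/(3\mu)$. Proposition \ref{cauchy} therefore gives a solution $u$ on $[0,\tau]\times\R$ with initial value $u_0$, with values in $B$ and with $|u_t|+|u_x|\le3K\mu$.

To prove the second estimate in \eqref{stepest}, we subtract an affine solution of the system frozen at $a$. Let
\[
v(t,x)=u(t,x)-a-\mu x\,q+\mu t\,A(a)q,
\]
and consider the rectangle $0\le t\le\tau$, $|x|\le\Lambda\tau$. There $|\mu x|\le\Lambda h$. Since $u(0,0)=a$, we also have $|u-a|\le3K\mu(1+\Lambda)\tau=O(h)$. Hence, on this rectangle,
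\begin{align*}
v_t+A(a)v_x&=\big(A(a)-A(u)\big)u_x=O(h\mu),\\
v(0,x)&=\big(\sin(\mu x)-\mu x\big)q+Eg(x)=O(h^2).
\end{align*}
For each $i$, the segment $x=\la_i(a)(t-\tau)$, $0\le t\le\tau$, lies in the rectangle. Along it, the derivative of $l_i(a)v$ is $l_i(a)(v_t+A(a)v_x)$. Integrating, we get
\[
l_i(a)\,v(\tau,0)=O(h^2)+\tau\,O(h\mu)=O(h^2).
\]
As $v=\sum_i(l_i(a)v)\,r_i(a)$, it follows that $v(\tau,0)=O(h^2)$, which is the required estimate. We finally restrict $u$ to $0\le x\le L$.
\end{proof}

We now iterate this step. Hypothesis (H) is used only here.

\begin{prop}\label{euler}
There is a point $b$ in the interior of $B$, with $A(b)$ invertible, that has the following property. For every $\eta>0$ there exist $T_1>0$ and $\nu>0$ such that each $\vph$ with $\|\vph\|_{C^1}\le\nu$ is steered in time $T_1$, by an admissible solution, to some $f$ with $\|f-b\|_{C^1}\le\eta$.
\end{prop}

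\begin{proof}
Take $\alpha$ and $z$ from (H), and define $q$ by \eqref{slope}. The functions $r_j$ and $1/\la_j$, $j\neq m$, are bounded on $B$. So, if $\vep$ is small enough, $|z|\le\kappa/6$ on $[0,1]$ and $|q|\le\kappa/3$ almost everywhere. We fix such an $\vep$ and set $b=z(1)$. No eigenvalue of $A(b)$ is zero.

Let $\eta>0$. Let $h=1/N\le h_0$, where $N$ is a large integer chosen below, and put
\[
z_k=z(kh),\qquad q_k=\frac1h\int_{kh}^{(k+1)h}q(s)\,ds,\qquad \mu_k=(3K)^{k-N}h^2,\qquad \nu=\mu_0 .
\]
Thus $|q_k|\le\kappa/3$ for $0\le k<N$, and $\mu_0<\cdots<\mu_N=h^2$. By \eqref{slope} we have $|z'|\le C$, and therefore
\begin{equation}\label{consist}
z_{k+1}-z_k+hA(z_k)q_k=\int_{kh}^{(k+1)h}\big(A(z_k)-A(z(s))\big)q(s)\,ds=O(h^2).
\end{equation}

Given $\vph$ with $\|\vph\|_{C^1}\le\nu$, we construct states $f_0=\vph,f_1,\dots,f_N$ such that
\begin{equation}\label{ind}
|f_k'|\le\mu_k,\qquad |f_k(0)|\le\kappa/3 .
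\end{equation}
These bounds hold for $k=0$. Write $d_k=|f_k(0)-z_k|$, so that $d_0\le\nu\le h$. Suppose that $f_0,\dots,f_k$ have been constructed, with $k<N$. Proposition \ref{step}, applied with $f_k$, $q_k$ and $\mu_k$, steers $f_k$ in time $h/\mu_k$ to a state $f_{k+1}$, with $|u_x|\le3K\mu_k=\mu_{k+1}$ throughout. Comparing \eqref{stepest} with \eqref{consist}, and using that $A$ is Lipschitz on $B$, we obtain
\[
d_{k+1}\le(1+C_1h)\,d_k+C_1h^2,
\]
where $C_1$ is independent of $k$, $N$ and $\vph$. Equivalently, $d_{k+1}+h\le(1+C_1h)(d_k+h)$. The same inequality holds at all earlier steps, so
\begin{equation}\label{gronwall}
d_{k+1}\le(1+C_1h)^N(d_0+h)\le2e^{C_1}h .
\end{equation}
We choose $N$ so large that
\[
2e^{C_1}h\le\kappa/6,\qquad h^2\le\delta/2,\qquad 2e^{C_1}h+(L+1)h^2\le\eta .
\]
By the first condition, $|f_{k+1}(0)|\le|z_{k+1}|+d_{k+1}\le\kappa/3$. This gives \eqref{ind} for $k+1$ and completes the induction.

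The concatenation of the $N$ steps lasts for the time $T_1=\sum_{k=0}^{N-1}h/\mu_k$, which does not depend on $\vph$. It is admissible by the second condition. By the third,
\[
\|f_N-b\|_{C^1}\le d_N+(L+1)\mu_N\le\eta. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{main}}

It remains to reach $b$ exactly. The next statement is a case of the theorem of Li and Rao \cite{LiRao}. We include its proof, which needs only Proposition \ref{cauchy}.

\begin{prop}\label{LR}
Let $b$ be an interior point of $B$ with $A(b)$ invertible. There exist $T_2>0$ and $\eta>0$ such that each $f$ with $\|f-b\|_{C^1}\le\eta$ is steered to the constant $b$ in time $T_2$ by an admissible solution.
\end{prop}

\begin{proof}
Let $B'\subset B$ be a closed ball with centre $b$ on which $A$ is invertible. For functions with values in $B'$, system \eqref{sys} is equivalent to
\begin{equation}\label{side}
u_x+A(u)^{-1}u_t=0 .
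\end{equation}
Proposition \ref{cauchy} applies on $B'$ to \eqref{sys}, and also to \eqref{side} with the roles of $t$ and $x$ exchanged. Let $\sigma=\max_i\max_{B'}|\la_i|^{-1}$ and $S=\sigma L$. Fix a smooth function $\theta$, supported in $(-S-1,S+1)$ and equal to $1$ on $[-S,S]$. In this proof, $C$ may also depend on $B'$ and $\theta$, but not on $\eta$ or $f$.

If $\eta$ is small, the equation $v_t+A(v)v_x=0$ with $v(0,\cdot)=b+E(f-b)$ has a solution for $|t|\le S+1$, with values in $B'$ and with $|v_t|\le C\eta$. Define
\[
g(t)=b+\theta(t)\big(v(t,0)-b\big)\quad\text{for }|t|\le S+1,\qquad g(t)=b\quad\text{otherwise}.
\]
Then $g\in C^1(\R;\R^n)$ and $|g-b|+|g'|\le C\eta$. Hence, if $\eta$ is small, \eqref{side} has a solution $w$ on $\R\times[0,L]$ with $w(\cdot,0)=g$, with values in $B'$ and with $|w_x|\le C\eta\le\delta/2$.

Set $T_2=2S+1$. We apply Proposition \ref{cauchy}(ii) to \eqref{side} on the triangles
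\[
\Delta(t_0)=\{(t,x):\ 0\le x\le L,\ |t-t_0|\le\sigma(L-x)\},\qquad t_0\in\{0,T_2\}.
\]
The triangle $\Delta(t_0)$ contains $\{t_0\}\times[0,L]$, and its base is $[t_0-S,t_0+S]\times\{0\}$. On the base of $\Delta(0)$ we have $w=v$, so $w(0,\cdot)=v(0,\cdot)=f$ on $[0,L]$. On the base of $\Delta(T_2)$ we have $w=b$, so $w(T_2,\cdot)=b$ on $[0,L]$. The restriction of $w$ to $[0,T_2]\times[0,L]$ is the required solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $b$ from Proposition \ref{euler}, then $T_2$ and $\eta$ from Proposition \ref{LR}, and then $T_1$ and $\nu$ from Proposition \ref{euler} for this $\eta$. Put $T=2(T_1+T_2)$. By concatenation, every state of $C^1$ norm at most $\nu$ is steered to $b$ in time $T/2$ by an admissible solution. Let $u^{\mathbf f}$ and $u^{\mathbf b}$ be such solutions, starting from $\vph$ and from $x\mapsto\psi(L-x)$ respectively, and define
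\[
u(t,x)=\begin{cases}
u^{\mathbf f}(t,x),&0\le t\le T/2,\\
u^{\mathbf b}(T-t,L-x),&T/2\le t\le T.
\end{cases}
\]
The change of variables $(t,x)\mapsto(T-t,L-x)$ preserves \eqref{sys}, and both pieces equal $b$ at $t=T/2$. Thus $u$ is an admissible solution that steers $\vph$ to $\psi$ in time $T$, and the theorem is proved.
\end{proof}

\section{Some models}

Sufficient conditions for (H), in terms of Lie brackets, are given in \cite[Section 1]{CGW}. The simplest is that $\nabla\la_m(u^*)\cdot r_j(u^*)\neq0$ for some $j\neq m$: one then takes $\alpha_j$ to be a small nonzero constant and the other components to be zero. The vectors $r_j(u^*)$, $j\neq m$, span the range of $A(u^*)$, so this condition reads
\begin{equation}\label{H1}
\nabla\la_m(u^*)\,A(u^*)\neq0,
\end{equation}
where the gradient is a row vector. In view of \eqref{slope}, it says that some slope changes $\la_m$ at first order. The applications below are from \cite[Section 4]{CGW}; in the form \eqref{H1} they can be checked without computing eigenvectors. Throughout, $\rho>0$ is the density and $V$ is the velocity.

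\medskip\noindent
{\bf Model 1:} Isentropic gas dynamics, with $p=k\rho^\gamma$, $k>0$ and $1<\gamma<3$. The Saint-Venant equations correspond to $\gamma=2$. With $c=\sqrt{p'(\rho)}$, in the variables $(\rho,V)$,
\[
A=\begin{pmatrix}V&\rho\\ c^2/\rho&V\end{pmatrix},\qquad \la_1=V-c,\qquad\la_2=V+c .
\]
At a sonic state $V=c$ we find $\nabla\la_1A=\frac{3-\gamma}{2}\,(c^2/\rho,\ c)\neq0$. The case $V=-c$ is symmetric.

\medskip\noindent
{\bf Model 2:} Full gas dynamics, with pressure $p(\rho,S)$ and $p_\rho>0$. In the variables $(\rho,V,S)$, where $S$ is the entropy,
\[
A=\begin{pmatrix}V&\rho&0\\ p_\rho/\rho&V&p_S/\rho\\0&0&V\end{pmatrix},\qquad\la_2=V .
\]
For a gas at rest, $\nabla\la_2A=(p_\rho/\rho,\ 0,\ p_S/\rho)\neq0$.

\medskip\noindent
{\bf Model 3:} The Aw--Rascle traffic model, with $p=\rho^\gamma$ and $\gamma>0$. In the variables $(\rho,V)$,
\[
A=\begin{pmatrix}V&\rho\\0&V-\gamma\rho^\gamma\end{pmatrix},\qquad\la_1=V-\gamma\rho^\gamma,\qquad\la_2=V .
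\]
Where $\la_1=0$ we have $\nabla\la_1A=-\gamma^2\rho^{\gamma-1}(V,\ \rho)\neq0$. Where $\la_2=0$ we have $\nabla\la_2A=(0,\ -\gamma\rho^\gamma)\neq0$.

\end{document}
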